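# How many hops does it take? A sharp threshold for divide and conquer clustering of sparse networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide and conquer methods for community detection often take the $h$-hop neighborhoods of the nodes as their subgraphs. Mukherjee, Sarkar and Bickel asked how $h$ should be chosen. They also suggested that their algorithm PACE succeeds on sparse networks because of its weight matrix, which counts the neighborhoods that two nodes share. We determine when this matrix reveals the communities of a stochastic blockmodel with bounded average degree $d$ and second eigenvalue $\mu_2$. Throughout the Kesten–Stigum regime $\mu_2^2>d$, its leading eigenvectors undergo a sharp transition at

$$h=\frac{2\log\log n}{\log(\mu_2^2/d)}.$$

Above this value, the second eigenvector detects the communities. Below it, the first $n^{1-\epsilon}$ eigenvectors are asymptotically orthogonal to them. Earlier guarantees needed order $\log n$ hops. We also show that a bounded number of hops suffices once nodes with unusually large neighborhoods are removed. The proofs rest on a resolvent bound for the non-backtracking matrix with the optimal power of $\log n$, which we obtain by making the cavity calculation rigorous.

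## 1 Glossary of notation

The table lists the symbols used most often and the sections that define them.

| Symbol | Meaning | Section |
|---|---|---|
| $\mathcal N_h(v)$ | nodes within distance $h$ of $v$, including $v$ | 3.1 |
| $P_h$, $N$ | hop matrix, and weight matrix $N=P_h^2$ of PACE | 3.1 |
| $G_M$ | the network pruned at level $M$ | 3.2 |
| $d$, $\mu_k$ | average degree, and eigenvalues of the model | 4.1 |
| $r$ | number of $k$ with $\mu_k^2>d$ | 4.1 |
| $\varphi_k$, $\psi_k$ | community vectors, and their sums over distant neighbors | 4.1 |
| $A_j$ | counts of non-backtracking walks with $j$ edges | 4.1 |
| $\Pi_\mu$, $\Lambda_h(\mu)$ | limiting eigenprojections and eigenvalues | 4.1 |
| $h_k$ | critical number of hops for $\mu_k$ | 4.2 |
| $B$ | non-backtracking matrix | 4.3 |
| $W(v)$ | growth constant of the neighborhoods of $v$ | 6.1 |

## 2 Introduction

Many accurate community detection methods are too slow for large networks. Mukherjee et al. (2017) proposed running them on small subgraphs and combining the results. Their algorithm PACE averages, for each pair of nodes, the verdicts of all subgraphs containing that pair. With spectral or semidefinite base algorithms, their guarantees require random subgraphs with at least order $n/d$ nodes, where $d$ is the average degree. They therefore give little saving when $d$ is bounded.

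Their experiments on sparse networks were much more favorable when the subgraphs were hop neighborhoods, and this left two questions. How many hops are needed? Does the success come from the weights $N_{ij}$, which count the neighborhoods containing both $i$ and $j$? The second question was motivated by the work of Bhattacharyya and Bickel (2014) on geodesic distances.

The benchmark for bounded degree is the Kesten–Stigum condition $\mu_2^2>d$ (Decelle et al., 2011). For two symmetric communities, detection is impossible when it fails (Mossel et al., 2015) and possible when it holds (Massoulié, 2014; Mossel et al., 2018). Bordenave et al. (2018) reached this threshold with the non-backtracking matrix, as predicted by Krzakala et al. (2013). The adjacency matrix does not serve, since high degree nodes produce its extreme eigenvalues (Krivelevich and Sudakov, 2003).

The closest results to ours are those of Abbe et al. (2020) and Stephan and Massoulié (2019). They reach the Kesten–Stigum threshold with the indicator matrices of distance at most $h$ and exactly $h$, respectively. Both take $h$ to be a small multiple of $\log n$, so their neighborhoods have polynomial size. As we recall it, the suggestion that $h\gg\log\log n$ should suffice is due to Abbe et al. The path counting bounds behind these results lose a large power of $\log n$. At the scale $\log\log n$, that power is exactly what determines the threshold.

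Other matrices of bounded range also reach the Kesten–Stigum threshold. Examples are truncated walk matrices used inside semidefinite programs (Banks et al., 2021; Ding et al., 2021) and the Bethe Hessian (Dong and McKenzie, 2026). These results do not describe the hop matrix.

In this article we find the critical number of hops, including its constant. The formula comes from a competition between two eigenvalues of the hop matrix. The communities contribute one of order $|\mu_2|^h$. A node with $(\log n)^{1-o(1)}$ neighbors contributes one of size $d^{h/2}(\log n)^{1-o(1)}$, because all nodes within distance $h/2$ of it are within distance $h$ of each other. The main work is to prove that no other noise is essentially larger.

The proof has two parts. First, we show that all short walks through a small set of nodes can be covered by two graphs that are nearly forests. This combines the removal of long paths from sparse graphs (Arora et al., 2006; Charikar et al., 2009) with an argument of Haagerup (1979).

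It follows that approximate non-backtracking eigenvectors outside the bulk are delocalized. By a trace argument in the spirit of Arora et al. (2010), they also lie near a space of small dimension. In the second part we hold out a few random edges. The small dimension allows a union bound, which shows that every such vector satisfies the moment equations derived heuristically by Krzakala et al. (2013). No earlier spectral theorem for random graphs is used.

Section 3 describes the algorithms and Section 4 states the results. Section 5 discusses their limits. The proofs are in Section 6, with routine estimates deferred to Appendix A.

## 3 Two algorithms based on hop neighborhoods

### 3.1 Clustering with the weights of PACE

Let $G$ be a network on $[n]$, and let $\mathcal N_h(v)$ be the set of nodes within distance $h$ of $v$. The *hop matrix* $P_h=P_h(G)$ has entries $\mathbf 1\{u\in\mathcal N_h(v)\}$. If PACE uses the neighborhood of every node, its weights are

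$$N_{ij}=\#\{v: i,j\in\mathcal N_h(v)\}=(P_h^2)_{ij}.$$

Its output $\hat C_{ij}$ is the fraction of those neighborhoods in which the base algorithm puts $i$ and $j$ together. The output is set to zero if $N_{ij}$ is below a threshold $\tau$. To isolate the role of the weights, we use them alone.

**Algorithm 1.** Input: $G$, a number of hops $h$, and a clipping level $b$.

1. **Subgraph selection:** Compute $\mathcal N_h(v)$ for every $v$.
2. **Spectral step:** Find a unit eigenvector $u$ for the second largest eigenvalue of $N=P_h^2$.
3. **Rounding:** Draw independent labels $\hat\sigma(v)\in\{\pm1\}$ whose means are $\sqrt n\,u(v)/b$, clipped to $[-1,1]$.

**Remark 3.1.** Suppose that $\tau=1$ and that the base algorithm puts each neighborhood into a single cluster. Then $\hat C=P_{2h}$. Our results therefore also describe this instance of PACE, with the number of hops halved.

### 3.2 Pruning

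For $M\ge1$, let $G_M$ be obtained from $G$ by deleting all edges at each node $v$ for which

$$|\mathcal N_j(v)|>Md^j\quad\text{for some }j\le M.$$

**Algorithm 2.** Input: $G$, $h$, $b$, and the expected degree $d$.

1. **Pruning:** Compute $G_h$. This requires only the $h$-hop neighborhoods.
2. **Clustering:** Run Algorithm 1 on $G_h$.

In the model below, the hop matrix has $O(nd^h)$ nonzero entries on average. This is $n(\log n)^{O(1)}$ for $h=O(\log\log n)$, and $O(n)$ for bounded $h$.

## 4 Main results

### 4.1 The model

Fix $K\ge2$, positive proportions $\pi_1,\dots,\pi_K$, and a symmetric $K\times K$ matrix $\kappa$ with positive entries. The labeling $\sigma:[n]\to[K]$ puts $\pi_an+O(1)$ nodes in community $a$. Distinct nodes $u,v$ are joined independently with probability $\kappa_{\sigma(u)\sigma(v)}/n$.

Put $\Gamma_{ab}=\kappa_{ab}\pi_b$. We assume that every row of $\Gamma$ sums to the same number $d>1$, so that degrees do not reveal communities. The eigenvalues of $\Gamma$ are real, and we order them as $d=\mu_1>|\mu_2|\ge\dots\ge|\mu_K|$. Choose eigenvectors $\phi_1\equiv1,\phi_2,\dots,\phi_K$ orthonormal in $L^2(\pi)$. Then $\kappa_{ab}=\sum_k\mu_k\phi_k(a)\phi_k(b)$. Set

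$$\varphi_k(v)=\phi_k(\sigma(v))/\sqrt n,\qquad r=\#\{k:\mu_k^2>d\}.$$

A walk is *non-backtracking* if it never immediately reverses a step. Let $A_j(u,v)$ count such walks with $j$ edges from $u$ to $v$. With $R_0=\lceil(\log\log n)^2\rceil$, define on $G$

$$\psi_k=\mu_k^{-R_0}A_{R_0}\varphi_k\qquad(k\le r).$$

Let $\mathcal M$ be the set of distinct values among $\mu_1,\dots,\mu_r$. For $\mu\in\mathcal M$, let $r_\mu$ be its multiplicity and $\Pi_\mu$ the orthogonal projection onto $\operatorname{span}\{\psi_k:\mu_k=\mu\}$. Finally, put

$$\Lambda_h(\mu)=\frac{\mu^2}{\mu^2-d}\,(\mu+\mu^2+\dots+\mu^h).$$

We write "whp" for "with probability tending to one". Norms are Euclidean or operator norms, and *leading* eigenvalues are those of largest modulus. The constants $0<c_0\le1\le C_0$ depend only on the model.

### 4.2 Results on the number of hops

For $2\le k\le r$, define

$$h_k=\frac{2\log\log n}{\log(\mu_k^2/d)}.$$

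**Theorem 4.1 (Sharp threshold).** Fix $2\le k\le r$ and $0<\epsilon<1$. Let $\mathcal E$ be the span of $q$ leading eigenvectors of $P_h$ or of $N$, where $r\le q\le n^{1-\epsilon}$.

(i) If $(1+\epsilon)h_k\le h\le c_0\log n$, then whp

$$\|\operatorname{proj}_{\mathcal E}\varphi_k\|^2\ge1-d/\mu_k^2-o(1).$$

More precisely, $r_{\mu_k}$ of the $r$ leading eigenvalues of $P_h$ equal $(1+o(1))\Lambda_h(\mu_k)$. The projection onto their eigenvectors is $\Pi_{\mu_k}+o(1)$.

(ii) If $2\le h\le(1-\epsilon)h_k$, then whp

$$\|\operatorname{proj}_{\mathcal E}\varphi_k\|=o(1).$$

More precisely, outside a single set of $o(n)$ nodes, every unit vector of $\mathcal E$ is within $o(1)$ of $\operatorname{span}\{\psi_j:|\mu_j|>|\mu_k|\}$.

For $k=2$, the span in (ii) consists of multiples of $\psi_1$, which only measures neighborhood size.

Say that $\hat\sigma\in\{\pm1\}^n$ has *advantage* $\gamma$ if its averages over some two communities differ by at least $\gamma$. For two equal communities, this means accuracy at least $1/2+\gamma/4-o(1)$, up to a swap of labels.

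**Corollary 4.1 (The weights detect the communities).** Suppose $\mu_2^2>d$. There are $b,\gamma>0$, depending only on the model, with the following property. For fixed $\epsilon>0$ and $(1+\epsilon)h_2\le h\le c_0\log n$, Algorithm 1 has advantage $\gamma$ whp.

Pruning removes the dependence of $h$ on $n$.

**Theorem 4.2 (Boundedly many hops after pruning).** Suppose $\mu_2^2>d$, and take $b,\gamma$ as above. For every $\epsilon>0$ there is $h_0$ such that, for each fixed $h\ge h_0$ and all large $n$, the following hold with probability at least $1-\epsilon$.

(i) The projection onto the $r$ leading eigenvectors of $P_h(G_h)$ is within $\epsilon$ of $\sum_{\mu\in\mathcal M}\Pi_\mu$.

(ii) Algorithm 2 has advantage $\gamma$.

### 4.3 Results on the spectrum

Both theorems come from one decomposition. In the next two statements, $M$ is any sequence with

$$M\to\infty,\qquad M\le C_0\log n.\tag{1}$$

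For $M=C_0\log n$ we have $G_M=G$ whp, so the unpruned network is included.

**Theorem 4.3 (Spectrum of the hop matrix).** Assume (1) and fix $\epsilon>0$. Whp, simultaneously for $1\le h\le\min(M,c_0\log n)$,

$$P_h(G_M)=\sum_{\mu\in\mathcal M}\Lambda_h(\mu)X_{\mu,h}+\Delta_h,\qquad\|\Delta_h\|\le M^{1+\epsilon}(d+\epsilon)^{h/2}.$$

Here $X_{\mu,h}$ is real symmetric of rank $r_\mu$, and $\|X_{\mu,h}-\Pi_\mu\|=o(1)$ uniformly in $h$.

The power of $M$ cannot be lowered.

**Proposition 4.1.** Fix $0<\epsilon<1$, and let $2\le h=O(\log\log n)$. Whp at least $n^{1-o(1)}$ eigenvalues of $P_h(G)$ exceed $d^{h/2}(\log n)^{1-\epsilon}$.

The *non-backtracking matrix* of a graph acts on functions of its directed edges by

$$(Bx)(u\to v)=\sum_{w\sim u,\ w\ne v}x(w\to u).$$

**Theorem 4.4 (Non-backtracking resolvent).** Assume (1), and fix $\sqrt d<\theta<|\mu_r|$ and $\epsilon>0$. Whp the non-backtracking matrix $B$ of $G_M$ has exactly $r$ eigenvalues of modulus at least $\theta$. They are $\mu_k+o(1)$ for $k\le r$, and

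$$\max_{|\zeta|=\theta}\|(\zeta-B)^{-1}\|\le M^{1+\epsilon}.$$

For the unpruned network, the location of the eigenvalues is the theorem of Bordenave et al. (2018). Since $B$ is not normal, that location does not by itself bound the resolvent. The resolvent bound is what we need.

## 5 Discussion

The weights of PACE detect communities all the way to the Kesten–Stigum threshold, with neighborhoods of polylogarithmic size. The critical number of hops grows very slowly. For $n=10^6$ and $\mu_2^2/d=3$, the critical value $h_2/2$ for the instance in Remark 3.1 is about $2.4$. This agrees with the two or three hops recommended by Mukherjee et al. (2017), although our formula is only asymptotic.

The results have three limits. We do not analyze $\hat C$ for a general base algorithm. We assume equal expected degrees. Finally, Theorem 4.1(ii) is a statement in Euclidean norm, so it does not exclude procedures that magnify the vanishing tails of localized eigenvectors.

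## 6 Proofs

### 6.1 Preliminaries

Fix $\theta\in(\sqrt d,|\mu_r|)$. Positive constants $c,C$ may depend on $\theta$ and the model. A quantity is *$L$-negligible* if it is $O(L^{-a})$ for every fixed $a$.

For any graph on $[n]$, define

$$(Sx)(v)=\sum_{u\sim v}x(u\to v),\qquad(Jx)(u\to v)=x(v\to u),\qquad T=JS^\top.$$

Then $B^\top=JBJ$ and $A_j=SB^{j-1}T$. Up to permutations of rows and columns, $B$ is block diagonal, with one block $\mathbf 1\mathbf 1^\top-I$ of size $\deg v$ for each $v$. Thus $\|B\|$, $\|S\|^2$ and $\|T\|^2$ are at most the maximum degree.

For a node set $U$, the projection $\mathbf 1_U$ keeps the coordinates in $U$. On edge vectors, it keeps the edges with an endpoint in $U$.

Let $W(v)=\sup_{j\ge0}d^{-j}|\mathcal N_j(v)|$, computed in $G$. Let $\mathcal T$ be the branching process whose root has a label drawn from $\pi$, and in which a node of label $a$ has Poisson$(\Gamma_{ab})$ children of label $b$. We use freely that $G$ has $O(n)$ edges whp. The next three lemmas are standard, and are proved in Appendix A.

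**Lemma 6.1.** We have $\mathbb P(W(v)>t)\le Ce^{-ct}$, and the same holds at the root of $\mathcal T$. If $C_0$ is large enough and $c_0$ small enough, each of the following holds whp.

(a) $\max_vW(v)\le C_0\log n$.

(b) For given sequences $L\to\infty$ and $j=o(L)$, at most $ne^{-cL}$ nodes lie within distance $j$ of $\{W>L\}$.

(c) At most $\sqrt n$ nodes lie within distance $c_0\log n$ of a cycle of length at most $2c_0\log n$.

**Lemma 6.2.** Let $1\le j\le(\log\log n)^3$. Let $f$ be a function of the labeled, rooted $j$-hop neighborhood, with $|f|\le(C|\mathcal N_j|)^{Cj}$. Then whp $n^{-1}\sum_vf(v)=\mathbb Ef(\mathcal T)+O(n^{-1/3})$.

**Lemma 6.3.** There is $C_2$ such that whp every subgraph of $G$ with $s\le ne^{-C_2}$ nodes has at most $s(1+C_2/\log(n/s))$ edges.

Put $C_1=12C_2+\log d$, and take $c_0\le1/(3C_1)$.

### 6.2 Walks through small sets

A *pseudoforest* is a graph that can be oriented with all out-degrees at most one.

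**Lemma 6.4.** Let $t\ge1$ be an integer. Suppose that every subgraph of $H$ with $s$ nodes has at most $(1+\frac1{12t})s$ edges. Then there are disjoint edge sets $D_1,D_2$ such that $H-D_1$ and $H-D_2$ are pseudoforests, and no non-backtracking walk with at most $t$ edges meets both $D_1$ and $D_2$.

*Proof.* We use induction on the number of nodes. A shortest walk violating the conclusion starts with an edge of one set and ends with an edge of the other, so we consider only such walks.

If a node has degree at most one, remove it and apply induction. Orient its edge, if any, away from it. That edge cannot be an interior edge of a non-backtracking walk. If a component is a cycle, orient it cyclically and apply induction to the rest.

Otherwise, take a component with $s$ nodes and $s+q$ edges, where $1\le q\le s/(12t)$. Suppressing its nodes of degree two gives a multigraph of minimum degree at least three, with $q$ more edges than nodes. This multigraph has at most $3q$ edges. Hence $H$ contains a path with edges $g_1,\dots,g_{4t}$ whose interior nodes have degree two.

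Delete these interior nodes and apply induction. Then add $g_{t+1}$ to $D_1$ and $g_{3t}$ to $D_2$. In each $H-D_i$ the path becomes two pendant paths, which we orient toward the remaining graph.

A non-backtracking walk with at most $t$ edges that contains $g_{t+1}$ or $g_{3t}$ stays inside the path and cannot contain both. A walk whose first and last edges are old can use the path only by traversing all of it, which takes too many steps. So no violation is created. ∎

Call a subgraph $H\subseteq G$ *$(L,t)$-tame* if its $j$-hop neighborhoods have at most $Ld^j$ nodes for all $j\le t$. Call a node set $U$ *$(L,t)$-small* if $L|U|\le ne^{-C_1t}$. The rest of this subsection is deterministic on the event of Lemma 6.3.

**Proposition 6.1.** Let $H$ be $(L,t)$-tame and let $U$ be $(L,t)$-small. For $1\le j\le t$, the walk matrices of $H$ satisfy

$$\|\mathbf 1_UA_j\|,\ \|\mathbf 1_UB^{j-1}\|,\ \|B^{j-1}\mathbf 1_U\|\ \le\ 2(j+1)Ld^{j/2}.\tag{2}$$

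Consequently, for complex $z$ with $|z|\le1/\theta$ and every edge vector $x$,

$$\|\mathbf 1_Ux\|\le CL\big(\|x-zBx\|+e^{-ct}\|x\|\big).\tag{3}$$

*Proof.* All walks counted in (2) stay within distance $t$ of $U$. That region has at most $Ld^t|U|\le ne^{-12C_2t}$ nodes. By Lemmas 6.3 and 6.4, each such walk lies in one of two pseudoforests. The matrices are nonnegative, so it suffices to prove the bound $(j+1)Ld^{j/2}$ for a pseudoforest contained in $H$.

Write $p(v)$ for the out-neighbor of $v$. Call $v\to p(v)$ an up step and its reverse a down step. A down step followed by an up step backtracks. Every non-backtracking walk therefore consists of $a$ up steps followed by $j-a$ down steps, for some $0\le a\le j$.

For fixed $a$, the contribution to $A_j(u,v)$ is at most $\mathbf 1\{p^a(u)=p^{j-a}(v)\}$. This matrix consists of all-ones blocks on disjoint rows and columns. Each block has at most $Ld^a$ rows and $Ld^{j-a}$ columns, so the norm is at most $Ld^{j/2}$.

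The matrix $B^{j-1}$ indexes the same walks by their first and last edges. For $0<a<j$ these are $u\to p(u)$ and $p(v)\to v$, so the same bound applies. For $a=j$, the first edge determines the walk, and each last edge arises from at most $Ld^j$ first edges. The norm is then at most $\sqrt{Ld^j}$. The case $a=0$ is symmetric. Summing over $a$ proves (2).

For (3), apply (2) to the identity

$$x=\sum_{j=0}^{t-2}(zB)^j(x-zBx)+(zB)^{t-1}x.\qquad∎$$

**Lemma 6.5.** Let $1\le m\le(\log\log n)^4$, and let $H$ be $(m,t)$-tame for every $t$. For large $n$ and every $|z|\le1/\theta$, at most $ne^{-\sqrt{\log n}}$ singular values of $I-zB_H$ are below $c/m$.

*Proof.* Sets of at most $\sqrt n$ nodes are $(m,t)$-small for $t=\lfloor c_0\log n\rfloor$. By (3), every vector $x=\mathbf 1_Ux$ with $|U|\le\sqrt n$ satisfies $\|x-zBx\|\ge s\|x\|$, where $s=1/(2Cm)$.

Put $\beta=1+md$ and $Y=I-\beta^{-2}(I-zB)^*(I-zB)$. This matrix is positive semidefinite, and $Y_{ef}=0$ unless $e$ and $f$ share a node. Its compression by any such $\mathbf 1_U$ has norm at most $1-s^2/\beta^2$.

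Take $q=\lfloor\log n/(3\log d)\rfloor$. The entry $(Y^q)_{ee}$ involves only edges within distance $q$ of $e$, and that region has at most $\sqrt n$ nodes. Thus

$$\operatorname{tr}Y^q\le mdn\,(1-s^2/\beta^2)^q.$$

Each singular value below $s/2$ contributes at least $(1-s^2/(4\beta^2))^q$ to the trace. There are therefore at most $mdn\exp(-cq/m^4)$ of them. ∎

### 6.3 The cavity equations

For an edge vector $x$, let $\alpha_k(x)=\varphi_k^\top Sx$. Whp $|\alpha_k(x)|\le C\|x\|$ for all $x$, because there are $O(n)$ edges. The *cavity equations* for a pair $(z,x)$ are

$$(1-z\mu_k)\,\alpha_k(x)=0\quad(k\le K),\qquad(1-d|z|^2)\|x\|^2=dz|z|^2\sum_{k=1}^K\mu_k|\alpha_k(x)|^2.\tag{4}$$

We show that approximate solutions of $x=zBx$ approximately satisfy (4). Let $m\to\infty$ with $m\le(\log\log n)^4$, and set

$$\ell=\lceil\log^2m\rceil,\qquad\delta=\exp(-\log^4m).$$

Note that $(md)^\ell=\delta^{-o(1)}$. Call a node *bad* if it lies within distance $\ell+2$ of $\{W>m\}$, or of a cycle of length at most $\ell+2$.

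**Proposition 6.2.** Whp the following holds for all $|z|\le1/\theta$ and all edge vectors $x$ on $G$. If $x$ vanishes on edges with a bad endpoint, and

$$\|x\|\le1,\qquad\|x\|_\infty\le e^m/\sqrt n,\qquad\|x-zBx\|\le\delta,$$

then each equation in (4) holds with error at most $m^{-2}$.

*Proof.* Choose an admissible pair $(z,x)$ as a measurable function of $G$, violating the conclusion whenever that is possible. It suffices to prove the conclusion whp for this pair. Below, $\eta$ denotes an $m$-negligible quantity that may change from line to line.

A non-backtracking walk with at most $\ell+2$ edges that starts in the support of $x$ is self-avoiding. It visits only nodes with $W\le m$, whose degrees are at most $md$.

Color each edge of $G$ red with probability $\delta$, independently, and blue otherwise. Let $x_{\rm red}$ and $x'$ be the restrictions of $x$ to red and blue edges. By Markov's inequality and Lemma 6.1, whp:

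- there are at most $m\delta n$ red directed edges;
- $\|x_{\rm red}\|^2\le m\delta$;
- at most $\delta ne^{-cm^2}$ red directed edges leave nodes of degree greater than $m^2$.

Form $H$ from the blue graph by isolating each node whose growth constant, *computed in the blue graph*, exceeds $m$. Then $H$ depends only on the blue graph and is $(m,t)$-tame for all $t$. It contains every blue edge between nodes with $W\le m$. Let $B'$ be its non-backtracking matrix.

*Step 1: an accurate eigenvector on the blue graph.* On an edge $u\to v$ of $H$,

$$(x'-zB'x')(u\to v)=(x-zBx)(u\to v)+z\sum_{w:\ wu\text{ red}}x(w\to u).$$

Call the two terms $\rho_1$ and $\rho_2$. We have $\|\rho_1\|\le\delta$ and $\|\rho_2\|\le md\sqrt{m\delta}$. Moreover, $\rho_2=\mathbf 1_U\rho_2$, where $U$ is the set of endpoints of red edges. This set is $(m,\ell+1)$-small.

Define $y=(zB')^\ell x'$. Using $\|B'\|\le md$ for $\rho_1$ and (2) for $\rho_2$ gives

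$$\|y-zB'y\|\le(md)^\ell\delta+Cme^{-c\ell}\|\rho_2\|\le\eta\sqrt\delta.\tag{5}$$

Telescoping gives $\|y-x'\|\le\delta^{1/2-o(1)}$. Consequently $\|y\|\le2$ and $\|Sy-Sx\|\le\eta$. Also,

$$\|Sy\|_\infty\le(md)^{\ell+1}e^m/\sqrt n\le e^{2m}/\sqrt n.$$

*Step 2: a short list of candidates.* Take a $\delta$-net of the disc $|z'|\le1/\theta$. For each $z'$ in it, consider the span of the right singular vectors of $I-z'B'$ with singular values below $c/m$. Take a $\delta$-net of the ball of radius $2$ in that space. Apply $S$ to each net point, and project each coordinate onto the disc of radius $e^{2m}/\sqrt n$.

The resulting family $\mathcal F$ of node vectors depends only on the blue graph. By Lemma 6.5, whp

$$\log|\mathcal F|\le ne^{-\sqrt{\log n}/2}.\tag{6}$$

By (5), $y$ is within $Cm(\eta\sqrt\delta+2md\delta)$ of one of these spaces. The coordinate projection cannot increase the distance to $Sy$. Hence some $f\in\mathcal F$ satisfies

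$$\|f-Sy\|\le\eta\sqrt\delta,\qquad\|f-Sx\|\le\eta.\tag{7}$$

*Step 3: the candidate predicts $x$ on the red edges.* Let $e=(u\to v)$ be red. The number $((zB)^{\ell+1}x)(e)$ is a sum over non-backtracking walks with $\ell+2$ edges that end in $e$. Each walk contributes $z^{\ell+1}$ times the value of $x$ on its first edge. The number $z(Sy)(u)$ is the same sum, restricted to walks whose other edges are all blue.

At most $(md)^{\ell+1}$ contributing walks have a given first edge, and the same holds for a given last edge. These walks are self-avoiding. So the probability that the last edge and some other edge are both red is at most $(\ell+1)\delta^2$. By Cauchy–Schwarz, conditionally on $G$,

$$\mathbb E\sum_{u\to v\text{ red}}\big|((zB)^{\ell+1}x)(u\to v)-z(Sy)(u)\big|^2\le(md)^{2\ell+2}(\ell+1)\delta^2=\delta^{2-o(1)}.$$

Telescoping also gives $\|x-(zB)^{\ell+1}x\|\le\delta^{1-o(1)}$.

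We next replace $Sy$ by $f$. In $\sum_{u\to v\text{ red}}|f(u)-(Sy)(u)|^2$, nodes of degree at most $m^2$ contribute at most $m^2\eta^2\delta$, by (7). The other nodes contribute at most $4e^{4m}\delta e^{-cm^2}$. Combining these bounds with Markov's inequality, whp

$$\sum_{u\to v\text{ red}}|x(u\to v)-zf(u)|^2\le\eta\delta.\tag{8}$$

*Step 4: averaging in two ways.* Let $g_v(a,a')$ be one of the functions

$$|a|^2,\qquad a\,\overline{a'},\qquad\varphi_k(v)\,a,$$

and write $s=Sx$. We claim that whp, with $m$-negligible errors,

$$\begin{aligned}\sum_{u\to v}g_v\big(x(u\to v),x(v\to u)\big)&\approx\frac1\delta\sum_{u\to v\text{ red}}g_v\big(x(u\to v),x(v\to u)\big)\\&\approx\frac1\delta\sum_{u\to v\text{ red}}g_v\big(zf(u),zf(v)\big)\\&\approx\sum_{u,v}\frac{\kappa_{\sigma(u)\sigma(v)}}n\,g_v\big(zf(u),zf(v)\big)\\&\approx\sum_{u,v}\frac{\kappa_{\sigma(u)\sigma(v)}}n\,g_v\big(zs(u),zs(v)\big).\end{aligned}$$

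For the first line, condition on $G$, which fixes $x$. The estimator is unbiased and has variance $O(e^{4m}/(\delta n))=n^{-1+o(1)}$. The second line follows from (8), Cauchy–Schwarz, and our bounds on $\|x_{\rm red}\|$ and the number of red edges. The fourth follows from (7) and $\|s\|\le\sqrt{md}$.

For the third line, factor out $z$ and condition on the blue graph, which fixes $\mathcal F$. A non-blue pair with edge probability $p$ is red with probability

$$\frac{\delta p}{1-(1-\delta)p}=\delta p\,(1+O(1/n)),$$

independently of the other pairs. For a fixed member of $\mathcal F$, each value of $g_v$ is $O(e^{4m}/n)$. The conditional mean of the normalized red sum therefore differs from the displayed sum over all pairs by $n^{-1+o(1)}$. By Bernstein's inequality, a deviation larger than $\delta$ has probability at most $4\exp(-c\delta^3e^{-8m}n)$. Since $m\le(\log\log n)^4$, (6) permits a union bound over $\mathcal F$. This proves the claim.

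The three choices of $g_v$ now give

$$\|x\|^2\approx d|z|^2\|s\|^2,\qquad\sum_{u\to v}x(u\to v)\overline{x(v\to u)}\approx|z|^2\sum_k\mu_k|\alpha_k|^2,\qquad\alpha_k\approx z\mu_k\alpha_k.\tag{9}$$

The last relation is the first equation in (4). For the second equation, use

$$\|s\|^2=\sum_{u\to v}x(u\to v)\overline{s(v)},\qquad s(v)=x(u\to v)+(Bx)(v\to u).$$

Since $\|x-zBx\|\le\delta$, these identities give

$$\bar z\|s\|^2=\bar z\|x\|^2+\sum_{u\to v}x(u\to v)\overline{x(v\to u)}+O(\delta).$$

Multiply by $dz$ and substitute (9). ∎

We now remove the conditions on the support and entries of $x$. This step produces the exponent $1$ in our bounds. For the rest of the proofs, assume (1) and put

$$R=\lceil\log^2M\rceil,\qquad m=\log^3M.$$

Then $G_M$ is $(M,R+1)$-tame, and sets of size $O(ne^{-cm})$ are $(M,R+1)$-small. The operators $B,S,T$ now refer to $G_M$.

**Proposition 6.3.** Fix $\epsilon>0$. Whp, every $|z|\le1/\theta$ and every unit vector $x$ with $\|x-zBx\|\le M^{-1-\epsilon}$ satisfy (4) with error at most $1/m$.

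*Proof.* Let $U$ consist of the bad nodes and the endpoints of edges where $|x|>e^m/\sqrt n$. By Lemma 6.1(b,c), $|U|=O(ne^{-cm})$. Hence (3) gives $\|\mathbf 1_Ux\|\le CM^{-\epsilon}$.

Put $\tilde x=x-\mathbf 1_Ux$, extended by zero to $G$. Its residual $\tilde x-zB_G\tilde x$ is supported on edges whose endpoints both have $W\le m$. These edges belong to $G_M$, and on them the residual equals

$$(x-zBx)-\mathbf 1_Ux+zB\mathbf 1_Ux.$$

The submatrix of $B$ formed by these rows has norm at most $md$. The residual thus has norm at most $CmM^{-\epsilon}\le\delta$, and Proposition 6.2 applies to $\tilde x$. Replacing $\tilde x$ by $x$ changes the terms of (4) by $O(M^{-\epsilon})$. ∎

### 6.4 Results on the spectrum

For $k\le r$, let $\xi_k^{(j)}=\mu_k^{-j}B^{j-1}T\varphi_k$ and $\xi_k=\xi_k^{(R)}$. The next lemma is a second moment calculation on $\mathcal T$, proved in Appendix A.

**Lemma 6.6.** The following hold whp for $k,k'\le r$.

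(a) $\|\xi_k\|=O(1)$ and $\sum_{j\le R}\|\xi_k^{(j)}\|^2=O(R)$.

(b) Both $\|B\xi_k-\mu_k\xi_k\|$ and $\xi_k^\top J\xi_{k'}-\mathbf 1_{k=k'}/\mu_k$ are $M$-negligible.

(c) We have $\|S\xi_k-\psi_k\|=o(1)$, and

$$\psi_k^\top\psi_{k'}=\frac{\mathbf 1_{k=k'}}{1-d/\mu_k^2}+o(1),\qquad\psi_k^\top\varphi_i=\mathbf 1_{k=i}+o(1)\quad(i\le K).$$

In addition:

(d) For each $\epsilon>0$ there is $a>0$ such that whp $\|\mathbf 1_U\psi_k\|\le\epsilon$ whenever $|U|\le an$.

*Proof of Theorem 4.4.* We may assume $\epsilon<1$. In this proof and the next, $\approx$ means equality up to an $M$-negligible error in norm. Recall that $\|B\|\le Md$.

Let $\Xi$ have columns $\xi_1,\dots,\xi_r$, and let $D=\operatorname{diag}(\mu_1,\dots,\mu_r)$. Define

$$\Theta=J\Xi(\Xi^\top J\Xi)^{-1},\qquad Q=I-\Xi\Theta^\top.$$

Then $\Theta^\top\Xi=I$, and $Q$ is a projection of norm $O(1)$. Lemma 6.6(b) and $B^\top=JBJ$ give

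$$\Theta\approx J\Xi D,\qquad B\Xi\approx\Xi D,\qquad\Theta^\top B\approx D\Theta^\top.$$

It follows that $B\approx B_0:=\Xi D\Theta^\top+QBQ$.

We claim that every unit vector $x$ in the range of $Q$ satisfies

$$\|x-zQBx\|\ge\tfrac12M^{-1-\epsilon}\qquad(|z|\le1/\theta).\tag{10}$$

Suppose not. Since $Bx\approx QBx$, Proposition 6.3 applies. As $1-d|z|^2\ge1-d/\theta^2>0$, the second cavity equation gives $|\alpha_k(x)|\ge c$ for some $k$. The first then gives $z\mu_k=1+O(1/m)$, so $k\le r$.

Put $a_j=(J\xi_k^{(j)})^\top x$. We have $a_1=\alpha_k(x)/\mu_k$. We also have $a_R=0$, because $\Theta^\top x=0$. By Lemma 6.6(a),

$$z\mu_ka_{j+1}=(J\xi_k^{(j)})^\top zBx=a_j+O(\sqrt R/M).$$

Since $R=o(m)$, iteration gives $a_R=a_1+o(1)$. This contradiction proves (10).

By (10), $F(\zeta)=(\zeta-QBQ)^{-1}Q$ is analytic for $|\zeta|\ge\theta$ and has norm $O(M^{1+\epsilon})$ there. Let

$$\Omega=\{\zeta:|\zeta|\ge\theta,\ |\zeta-\mu|\ge M^{-2}\text{ for all }\mu\in\mathcal M\}.$$

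On $\Omega$, the resolvent of $B_0$ equals $\Xi(\zeta-D)^{-1}\Theta^\top+F(\zeta)$ and has norm $O(M^2)$. A Neumann series shows that no matrix on the segment from $B_0$ to $B$ has an eigenvalue in $\Omega$. It also shows that, uniformly on $\Omega$,

$$(\zeta-B)^{-1}\approx\Xi(\zeta-D)^{-1}\Theta^\top+F(\zeta).\tag{11}$$

By continuity along the segment, $B$ has exactly $r_\mu$ eigenvalues within $M^{-2}$ of each $\mu$. On $|\zeta|=\theta$, the right side of (11) is $O(M^{1+\epsilon})$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 4.3.* Fix a small $\epsilon'>0$, and put $\mathcal G(\zeta)=S(\zeta-B)^{-1}T$. This matrix equals its transpose. We first show that

$$\|\mathcal G(\zeta)\|\le CmM^{1+\epsilon'}\qquad(|\zeta|=\theta).\tag{12}$$

Let $U=\{W>m\}$, which is $(M,R+1)$-small by Lemma 6.1(b). Outside $U$ the degrees are at most $md$. Theorem 4.4 therefore gives $\|\mathbf 1_{U^c}\mathcal G\mathbf 1_{U^c}\|\le mdM^{1+\epsilon'}$. For the rows in $U$, write

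$$\mathbf 1_U\mathcal G(\zeta)=\sum_{j=1}^R\zeta^{-j}\mathbf 1_UA_j+\zeta^{-R}\,\mathbf 1_US\,(\mathbf 1_UB^R)\,(\zeta-B)^{-1}T.$$

By (2), the sum is $O(M)$ and the last term is $M$-negligible. Transposition handles the columns in $U$, proving (12).

Let $p_h(\zeta)=1+\zeta+\dots+\zeta^{h-1}$. Cauchy's formula gives

$$\sum_{j=1}^hA_j=\frac1{2\pi i}\oint_{|\zeta|=\theta}p_h\mathcal G\,d\zeta+\sum_{\mu\in\mathcal M}\frac1{2\pi i}\oint_{|\zeta-\mu|=M^{-2}}p_h\mathcal G\,d\zeta.$$

By (12), the first integral has norm at most $CmM^{1+\epsilon'}\theta^h$.

Define $\Lambda_h(\mu)X_{\mu,h}$ to be the term indexed by $\mu$. It is real and symmetric. It factors through a spectral projection of $B$ of rank $r_\mu$, so its rank is at most $r_\mu$. Since $h\le M$, we have $|p_h(\zeta)|\le C|p_h(\mu)|$ on its contour. Now (11), the analyticity of $F$, and $T^\top\Theta\approx S\Xi D$ yield

$$X_{\mu,h}\approx(1-d/\mu^2)\sum_{k:\mu_k=\mu}(S\xi_k)(S\xi_k)^\top=\Pi_\mu+o(1),$$

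where the last step uses Lemma 6.6(c). In particular, the rank is exactly $r_\mu$.

It remains to pass from walks to distances. Let $U'$ be the set in Lemma 6.1(c), which is $(M,h)$-small. Starting from a node outside $U'$, at most one non-backtracking walk of length at most $h$ reaches any given node. Thus, entrywise,

$$0\le I+\sum_{j=1}^hA_j-P_h(G_M)\le\sum_{j=1}^h\mathbf 1_{U'}A_j.$$

Since $G_M$ is $(M,h)$-tame, (2) bounds the norm of the right side by $CM\theta^h$. Altogether, $\|\Delta_h\|\le CmM^{1+\epsilon'}\theta^h$. Choose $\theta^2\le d+\epsilon$ and $\epsilon'<\epsilon$. ∎

*Proof of Proposition 4.1.* Put $a=\lfloor h/2\rfloor\ge1$ and $L=\lceil(\log n)^{1-\epsilon/2}\rceil$. Without its labels, $\mathcal T$ is a Poisson$(d)$ tree. Its root has $L$ children with probability $e^{-O(L\log L)}=n^{-o(1)}$. Given this event, generation $a$ has mean size $Ld^{a-1}$ and variance $O(Ld^{2a})$. It therefore has at least $Ld^{a-1}/2$ members with probability $1-o(1)$.

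By Lemma 6.2, whp $n^{1-o(1)}$ nodes satisfy $|\mathcal N_a(v)|>d^{h/2}(\log n)^{1-\epsilon}$. By Lemma 6.1(a), all $2h$-hop neighborhoods have size $n^{o(1)}$. We can thus greedily select $n^{1-o(1)}$ of these nodes at mutual distances greater than $2h$.

On the union of their $a$-hop neighborhoods, $P_h$ is block diagonal with all-ones blocks. Cauchy interlacing finishes the proof. ∎

### 6.5 Results on the number of hops

The eigenvalues $\Lambda_h(\mu)$ have different orders of magnitude, so we need a relative perturbation bound.

**Lemma 6.7.** In the decomposition of Theorem 4.3, suppose that $h\to\infty$. The eigenvalues of $P_h(G_M)$ are, up to additive errors of at most $\|\Delta_h\|$, the numbers $(1+o(1))\Lambda_h(\mu_k)$ for $k\le r$ and $n-r$ zeros. If $\|\Delta_h\|=o(|\mu|^h)$ for some $\mu\in\mathcal M$, then the projection onto the corresponding $r_\mu$ eigenvectors is $\Pi_\mu+o(1)$.

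*Proof.* Diagonalize each $X_{\mu,h}$ to write $P_h(G_M)=V\Lambda V^\top+\Delta_h$. Here $\Lambda$ is diagonal with entries $\Lambda_k=(1+o(1))\Lambda_h(\mu_k)$. By Lemma 6.6(c), $V^\top V=I_r+o(1)$.

The nonzero eigenvalues of $V\Lambda V^\top$ are those of $(V^\top V)^{1/2}\Lambda(V^\top V)^{1/2}$. By the min–max principle, they equal $(1+o(1))\Lambda_k$. Weyl's inequality gives the first assertion.

Let $x$ be a unit eigenvector with eigenvalue $\nu=(1+o(1))\Lambda_h(\mu)$, and put $w=\nu^{-1}\Lambda V^\top x$. Then $x=Vw+o(1)$, so $\|w\|=1+o(1)$ and $V^\top x=w+o(1)$. Hence

$$(\nu/\Lambda_k-1)\,w_k=o(1)\qquad(k\le r).$$

If $|\mu_k|\ne|\mu|$, then $|\nu/\Lambda_k|$ tends to $0$ or $\infty$. If $\mu_k=-\mu$, it tends to $|\mu+1|/|\mu-1|\ne1$. Thus $w_k=o(1)$ unless $\mu_k=\mu$, and $x$ is within $o(1)$ of the range of $\Pi_\mu$. The two spaces have the same dimension, which proves the second assertion. ∎

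*Proof of Theorem 4.1.* (i) Apply Theorem 4.3 with $M=C_0\log n$ and a small $\epsilon'$. Whp $G_M=G$, and

$$\frac{\|\Delta_h\|}{|\mu_k|^h}\le(C_0\log n)^{1+\epsilon'}\left(\frac{d+\epsilon'}{\mu_k^2}\right)^{h/2}.$$

For $\epsilon'$ small enough, this tends to zero when $h\ge(1+\epsilon)h_k$. Lemma 6.7 gives the stated eigenvalues and eigenvectors. They are among the $r$ leading ones, since at most $r$ eigenvalues exceed $\|\Delta_h\|$ in modulus. Finally, $\|\Pi_{\mu_k}\varphi_k\|^2=1-d/\mu_k^2+o(1)$ by Lemma 6.6(c).

(ii) Put $\nu=d^{h/2}(\log n)^{1-\epsilon/2}$. By Proposition 4.1, whp the $q$ leading eigenvalues of $P_h$ exceed $\nu$ in modulus. Every unit vector $x\in\mathcal E$ can therefore be written as $x=P_hy$ with $\|y\|\le1/\nu$.

Apply Theorem 4.3 with $M=(\log n)^{1/4}$ and a small $\epsilon'$. Since $h=O(\log\log n)$, we get $\|\Delta_h\|\le d^{h/2}(\log n)^{1/3}=o(\nu)$. Also $|\mu_k|^h\le d^{h/2}(\log n)^{1-\epsilon}$, so $\Lambda_h(\mu)=o(\nu)$ whenever $|\mu|\le|\mu_k|$.

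Let $U$ be the set of nodes within distance $h$ of $\{W>M\}$. By Lemma 6.1(b), $|U|=o(n)$. The rows of $P_h(G)$ and $P_h(G_M)$ outside $U$ agree. Therefore, uniformly in $x$,

$$\mathbf 1_{U^c}x=\mathbf 1_{U^c}w+o(1),\qquad w=\sum_{|\mu|>|\mu_k|}\Lambda_h(\mu)X_{\mu,h}\,y.$$

The ranges of the $X_{\mu,h}$ are asymptotically orthogonal and close to those of the $\Pi_\mu$. So $w$ lies within $o(\|w\|)$ of $\operatorname{span}\{\psi_j:|\mu_j|>|\mu_k|\}$. Lemma 6.6(d) gives $\|\mathbf 1_Uw\|=o(\|w\|)$, and hence $\|w\|\le1+o(1)$. This proves the more precise assertion.

Since $\|\mathbf 1_U\varphi_k\|=o(1)$, Lemma 6.6(c) now gives $\varphi_k^\top x=\varphi_k^\top w+o(1)=o(1)$. ∎

*Proof of Corollary 4.1.* As in the proof of Theorem 4.1(i), Lemma 6.7 applies to every $\mu$ with $|\mu|\ge|\mu_2|$. The vector $u$ in Algorithm 1 is thus within $o(1)$ of $\operatorname{span}\{\psi_2,\dots,\psi_r\}$. The rest of the argument needs only that this distance is below a small constant depending on the model.

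By Lemma 6.6(c), $|\varphi_k^\top u|\ge c$ for some $2\le k\le r$. Clipping $u$ at $\pm b/\sqrt n$ affects at most $n/b^2$ coordinates. By Lemma 6.6(d), it changes $u$ by at most $c/2$ if $b$ is large. Hoeffding's inequality then gives, whp,

$$\Big|\frac1n\sum_v\phi_k(\sigma(v))\hat\sigma(v)\Big|\ge\frac c{3b}.$$

Since $\sum_a\pi_a\phi_k(a)=0$, the averages of $\hat\sigma$ over some two communities differ by a constant $\gamma>0$. ∎

*Proof of Theorem 4.2.* First let $h\to\infty$ with $h\le c_0\log n$, and take $M=h$. For small $\epsilon'$, Theorem 4.3 gives

$$\|\Delta_h\|\le h^{1+\epsilon'}(d+\epsilon')^{h/2}=o(|\mu_r|^h).$$

By Lemma 6.7 and the preceding proof, both conclusions hold whp along every such sequence.

If the theorem were false, there would be arbitrarily large $h$ for which the failure probability exceeds $\epsilon$ for infinitely many $n$. Choosing one such $n\ge e^{h/c_0}$ for each of these $h$ contradicts what we have just proved. ∎

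## Appendix A Some auxiliary results

Estimates like Lemmas 6.1, 6.2 and 6.6 appear in Bordenave et al. (2018). We prove the forms used above.

*Proof of Lemma 6.1.* Let $Z_j$ be the number of nodes at distance $j$ from $v$. Let $d_n=d+O(1/n)$ bound all expected degrees. Conditionally on the exploration up to distance $j$,

$$\mathbb Ee^{sZ_{j+1}}\le\exp\big(d_nZ_j(e^s-1)\big)\qquad(s\ge0).$$

Set $s_0=1$ and $s_{j+1}=\log(1+s_j/d_n)$. Then $e^{s_jZ_j}$ is a supermartingale, so $\mathbb P(\sup_js_jZ_j>t)\le e^{1-t}$.

The bounds $x-x^2/2\le\log(1+x)\le x$ give $cd_n^{-j}\le s_j\le d_n^{-j}$. Since $d_n^j\le Cd^j$ for $j\le n$, the tail bound for $W$ follows. The proof for $\mathcal T$ is the same.

Part (a) is a union bound. For (b), the expected count is at most

$$\sum_vd^j\,\mathbb E\big[W(v)\mathbf 1_{W(v)>L}\big]\le CnLd^je^{-cL},$$

and Markov's inequality applies. For (c), the expected number of nodes on cycles of length $j$ is at most $(\max\kappa)^j$. Sum over $j\le2c_0\log n$, use (a), and take $c_0$ small. ∎

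*Proof of Lemma 6.2.* Put $s=C_0d^j\log n=n^{o(1)}$. Explore the $j$-hop neighborhoods of two distinct nodes. Except with probability $O(1/n)$, each has at most $s$ nodes. At each step, replacing the binomial offspring counts by Poisson counts costs $O(s/n)$ in total variation. The probability of a collision or an extra edge is $O(s^2/n)$.

The two neighborhoods can thus be coupled with independent branching processes, started from the two root labels, with error $n^{-1+o(1)}$.

Replace $f$ by zero when $|\mathcal N_j|>s$. Whp this changes no value on $G$. By Lemma 6.1 and Cauchy–Schwarz, it changes $\mathbb Ef(\mathcal T)$ by $O(1/n)$ if $C_0$ is large. The truncated function is bounded by $n^{o(1)}$. Its average therefore has bias and variance at most $n^{-1+o(1)}$, and Chebyshev's inequality applies. ∎

*Proof of Lemma 6.3.* For $1\le q\le s$, the expected number of $s$-sets spanning at least $s+q$ edges is at most

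$$\Big(\frac{en}s\Big)^s\Big(\frac{es\max\kappa}n\Big)^{s+q}\le a^s(s/n)^q,$$

for a constant $a\ge e$. Take $C_2=2\log a$ and $q=\lceil C_2s/\log(n/s)\rceil$. The bound is then at most $(s/n)^{q/2}\le\min(a^{-s},\sqrt{s/n})$. Its sum over $s$ tends to zero. ∎

*Proof of Lemma 6.6.* On $\mathcal T$, let $Y_k^{(j)}$ be $\mu_k^{-j}$ times the sum of $\phi_k$ over the labels in generation $j$. This is a martingale. Since $\pi\Gamma=d\pi$, the Poisson covariance formula gives

$$\mathbb E\big[(Y_k^{(j)}-Y_k^{(j-1)})(Y_{k'}^{(j)}-Y_{k'}^{(j-1)})\big]=\mathbf 1_{k=k'}(d/\mu_k^2)^j.\tag{13}$$

Also $\mathbb EY_k^{(0)}Y_{k'}^{(0)}=\mathbf 1_{k=k'}$. For $k\le r$, the martingale therefore converges in $L^2$.

First compute all vectors on $G$ instead of $G_M$. Each squared norm or inner product in the lemma is an average covered by Lemma 6.2, whose error is $M$-negligible. On a tree, $\sqrt n\,\psi_k$ and $\sqrt n\,S\xi_k$ take the values $Y_k^{(R_0)}$ and $Y_k^{(R)}$ at the root. So (13) gives (c).

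Similarly, $\sqrt n\,\xi_k^{(j)}(u\to v)$ equals $Y_k^{(j-1)}/\mu_k$, computed on the side of the edge that contains $u$. Thus (13) gives (a). It also gives the value $d(d/\mu_k^2)^R$ for $\|B\xi_k-\mu_k\xi_k\|^2$, which is $M$-negligible.

When we sum over the edges at the root, the Poisson law makes the two sides independent branching processes given their root labels. The tree value of $\xi_k^\top J\xi_{k'}$ is therefore

$$\frac1{\mu_k\mu_{k'}}\sum_{a,b}\pi_a\pi_b\kappa_{ab}\phi_k(a)\phi_{k'}(b)=\frac{\mathbf 1_{k=k'}}{\mu_k}.$$

This proves (b) on $G$.

For (d), the variables $(Y_k^{(j)})^2$ are uniformly integrable. Apply Lemma 6.2 to $(Y_k^{(R_0)})^2\mathbf 1\{|Y_k^{(R_0)}|>t\}$ with $t$ large. The coordinates of size at most $t/\sqrt n$ contribute at most $t^2|U|/n$ to $\|\mathbf 1_U\psi_k\|^2$.

It remains to account for pruning, which does not affect $\psi_k$. Let $j=R+1$. The local terms involving the vectors $\xi$, including the squared change in $S\xi_k$, are affected only within distance $j$ of $\{W>M\}$. By Lemma 6.1(b), that set contains a fraction at most $e^{-cM}$ of the nodes.

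On both graphs these terms are bounded by $(CW(v)d^j)^{Cj}$, whose second moment is $\exp(O(\log^4M))$. By Cauchy–Schwarz and Markov's inequality, pruning whp changes each average by an $M$-negligible amount. ∎
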